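# The Limits of Conditional-Poisson Sequential Sampling of Zero–One Tables

Claude

*Autonomous unpublished manuscript*

Sequential importance sampling of zero–one tables with fixed margins usually draws each column from a conditional-Poisson distribution. The known exponential lower bounds concern one formula for the weights, and a better formula samples those examples exactly. We determine what can be gained by optimizing over all weights. For some $m\times n$ margins, every choice of weights requires $e^{\Omega(\min(m,n))}$ independent samples, even if the weights depend on the whole past and rows and columns are interleaved adaptively. For schemes that use only rows or only columns, an exponential bound also holds on square margins that force no cell. The order of the exponent is sharp: with sorted columns and suitable explicit weights, the relative variance is at most $C^n$ for all margins and any number of rows. Sorting matters, because when $m/n$ is large a badly chosen column order can require $(m/n)^{\Omega(n)}$ samples whatever the weights.

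KEY WORDS: Conditional-Poisson distribution; Counting problem; Lower bound; Sequential importance sampling; Stable polynomial; Zero–one table.

## 1. INTRODUCTION

### 1.1 A Five-by-Five Example

Consider the zero–one tables whose row sums and column sums are both $(3,3,2,2,2)$. Once one column is filled, the number of completions depends only on the sum of that column and on the number $x$ of its 1's in the first two rows. Table 1 lists these numbers.

*Table 1. Completions After One Column Is Filled*

| Column sum | $x=2$ | $x=1$ | $x=0$ |
|---|---|---|---|
| 2 | 310 $(e_2^5)$ | 156 $(e_3e_2^3e_1)$ | 80 $(e_3^2e_2e_1^2)$ |
| 3 | 234 $(e_2^4e_1)$ | 120 $(e_3e_2^2e_1^2)$ | 64 $(e_3^2e_1^3)$ |

NOTE: Here $e_k$ is the $k$th elementary symmetric polynomial in four variables. Each entry is the coefficient of $x_1^3x_2^3x_3^2x_4^2$ (first line) or $x_1^3x_2^2x_3^2x_4^2$ (second line) in the product shown. Both lines give the total $310+6\cdot156+3\cdot80=3\cdot234+6\cdot120+64=1{,}486$.

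A conditional-Poisson (CP) distribution gives a column $\mathbf t$ with the prescribed sum a probability proportional to $\prod_i w_i^{t_i}$. If it reproduced Table 1, then each line would be a geometric progression. But $310\cdot80\ne156^2$ and $234\cdot64\ne120^2$. Thus no weights are right for any column of this table or, by symmetry, for any row. This article determines how large such unavoidable errors can become.

### 1.2 Problem Formulation

Chen, Diaconis, Holmes, and Liu (2005) proposed sequential importance sampling (SIS) with CP columns and weights $r_i/(n-r_i)$, updated after each column. Their closing discussion suggests adjusting the weights, sorting the columns, and exchanging rows with columns. We ask how much can be achieved in these ways.

Blanchet (2009) proved that the method is efficient for a class of sparse margins. Bezáková, Sinclair, Štefankovič, and Vigoda (2012) found margins on which the original weights require exponentially many samples in every order of the columns or of the rows. For a rule that interleaves rows and columns, they gave experimental evidence of failure.

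Their examples are not obstacles to CP sampling itself. Harrison and Miller (2013) found weights that sample them exactly, and expressed the hope that better enumeration formulas would lead to good weights in almost all cases. More recently, R. Chen et al. (2026) observed that a learned proposal, not restricted to product form, can outperform a range of analytic proposals. We know of no earlier lower bound that applies to all weights.

Our main conclusion is that, for $m,n\ge5$,

$$\max_{m\times n\text{ margins}}\ \inf_{\text{CP schemes}}\ \log(1+cv^2)=\Theta(\min(m,n)), \tag{1}$$

where $cv^2$ is the relative variance of the importance weights. The lower bound also controls the number of samples needed, so it is not an effect of rare large weights alone. It is a limitation of the method, because the counting problem has a polynomial-time randomized approximation scheme (Jerrum, Sinclair, and Vigoda 2004). For the upper bound, the coefficient inequalities of Gurvits (2015) lead to an exponent of order $n\log m$. We remove the logarithm by sorting the columns, and show that it cannot be removed for a general order.

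Section 2 defines the schemes. Sections 3 and 4 give the two halves of (1), Section 5 treats the column order, and Section 6 discusses the scope of the results. The longer proofs are in the appendixes.

## 2. CONDITIONAL-POISSON SCHEMES

Let $\Sigma$ be the nonempty set of $m\times n$ zero–one tables with row sums $\mathbf r$ and column sums $\mathbf c$, and let $p$ be uniform on $\Sigma$. A *line* is a row or a column.

At each step, a sequential scheme selects a new line and a distribution $Q$ on fillings of its empty cells. Both choices may be arbitrary functions of the margins and of the past. A filling is *feasible* if the table can still be completed. We require $Q$ to be positive on feasible fillings, and an infeasible filling ends the run with importance weight 0. We write $P$ for the conditional distribution of the same cells under $p$.

*Definition 1.* A scheme is a *CP scheme* if at every step there are positive numbers $\lambda,w_i$ such that

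$$Q(\mathbf t)=\lambda\prod_i w_i^{t_i}\quad\text{for all feasible }\mathbf t. \tag{2}$$

It is a *weak CP scheme* if (2) holds at least at those steps where the feasible fillings are all placements of a fixed number of 1's in some set of cells, the other cells being forced.

The basic method of Chen et al. (2005) is a CP scheme. So is any product distribution conditioned on feasibility, as used by Harrison and Miller (2013). The method with knots in section 4 of Chen et al. (2005) is a weak CP scheme, because at the steps in question its only nonredundant knots are those delimiting the forced cells.

Let $q(\mathbf T)$ be the probability of producing $\mathbf T\in\Sigma$. The estimate $\widehat{|\Sigma|}$ is the average of the importance weights $1/q(\mathbf T)$ over $N$ independent runs. Define

$$1+cv^2=\sum_{\mathbf T\in\Sigma}\frac{p(\mathbf T)^2}{q(\mathbf T)},\qquad \mathcal A=\sum_{\mathbf T\in\Sigma}\sqrt{p(\mathbf T)q(\mathbf T)}.$$

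The *affinity of a step* is $a=\sum_{\mathbf t}\sqrt{P(\mathbf t)Q(\mathbf t)}\le1$. The following properties of this Hellinger affinity are standard.

*Lemma 1.*

(a) If the product of the step affinities is at most $b$ along every table in $\Sigma$, then $\mathcal A\le b$.

(b) We have $1+cv^2\ge\mathcal A^{-2}$ and
$$\Pr\bigl(\widehat{|\Sigma|}\ge\mathcal A\,|\Sigma|\bigr)\le\sqrt{N\mathcal A}.$$

*Proof.* At each step, $\sqrt{PQ}/a$ is a probability distribution on the feasible fillings. Hence $\sum_{\mathbf T}\sqrt{p(\mathbf T)q(\mathbf T)}/\prod a=1$, which gives (a).

Let $W=p/q$, with $W=0$ on a failed run. Then $E_qW=1$ and $E_qW^{1/2}=\mathcal A$. Hölder's inequality gives $1\le\mathcal A^{2/3}(1+cv^2)^{1/3}$. Subadditivity of the square root gives $E(\widehat{|\Sigma|}/|\Sigma|)^{1/2}\le\sqrt N\mathcal A$, and Markov's inequality completes the proof. ∎

Thus, until $N$ is of order $1/\mathcal A$, the count is very likely to be underestimated by a factor of at least $1/\mathcal A$.

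*Lemma 2.* Suppose that (2) holds at a step, and that four distinct feasible fillings satisfy $\mathbf t_1+\mathbf t_4=\mathbf t_2+\mathbf t_3$. With $P_l=P(\mathbf t_l)$,

$$a\le1-\tfrac12\bigl(\sqrt{P_1P_4}-\sqrt{P_2P_3}\bigr)^2.$$

*Proof.* Arrange the $\sqrt{P_l}$ in a $2\times2$ matrix, and do the same with the $\sqrt{Q(\mathbf t_l)}$. The second matrix is singular by (2). The Frobenius distance between them is therefore at least the smaller singular value of the first. This is at least the absolute value of its determinant, because its larger singular value is at most 1. Finally, the squared distance is at most $\sum(\sqrt P-\sqrt Q)^2=2-2a$. ∎

## 3. LOWER BOUNDS FOR ALL WEIGHTS

### 3.1 Chains of Tables

Given tables $B_1,\dots,B_k$, form their *chain* by placing them along the diagonal, with 1's in all cells below the blocks and 0's in all cells above. This is a bipartite form of the composition studied by Tyshkevich (2000). In any table of the same shape, call a cell outside the blocks *exceptional* if it departs from this pattern.

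Let $U$ and $V$ be the rows and columns of the first $b$ blocks. Every table satisfies

$$\#\{\text{1's in }U\times V^c\}+\#\{\text{0's in }U^c\times V\}=\sum_{i\in U}r_i-\sum_{j\in V}c_j+|U^c||V|. \tag{3}$$

For the margins of a chain, the right side is 0 for each $b$. No table with those margins has an exceptional cell, so under $p$ the blocks are independent and uniform.

*Theorem 1.* For all $m,n\ge5$ there are $m\times n$ margins on which every weak CP scheme has

$$\mathcal A\le(1-2\times10^{-7})^{\lfloor\min(m,n)/5\rfloor}.$$

*Proof.* Chain $\lfloor\min(m,n)/5\rfloor$ tables with the margins of Section 1.1, and add zero lines to reach size $m\times n$. For each block, consider the first step that selects one of its lines. The block is independent of the cells filled so far, and the cells of the line outside the block are forced. Hence $P$ is given by Table 1. All ten placements are feasible, so (2) holds.

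Apply Lemma 2 to the placements $\{1,2\},\{1,3\},\{2,4\},\{3,4\}$, adding position 5 to each if the line has sum 3 within the block. Both $\sqrt{310\cdot80}-156$ and $\sqrt{234\cdot64}-120$ exceed 1. Thus $a\le1-1/(2\cdot1486^2)$. Different blocks give different steps, and Lemma 1(a) applies. ∎

### 3.2 Margins With No Forced Cells

One could respond to Theorem 1 by deleting the forced cells and estimating each block separately. The next theorem, proved in Appendix A, shows that such preprocessing does not remove the obstacle for the usual schemes.

*Theorem 2.* There are a constant $\gamma>0$ and $n\times n$ margins, for arbitrarily large $n$, with the following properties. Every cell takes both values on $\Sigma$. Every CP scheme that selects only columns, or only rows, in any adaptive order, has $\mathcal A\le e^{-\gamma n}$.

## 4. A SCHEME WITH A MATCHING EXPONENT

### 4.1 Choice of the Weights

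Arrange that $c_1\ge\dots\ge c_n$, and define the Gale–Ryser slacks

$$s_j=\sum_i\min(r_i,j)-(c_1+\dots+c_j)\ge0,\qquad1\le j<n.$$

If $s_j=0$, then row $i$ of every table has exactly $\min(r_i,j)$ 1's in its first $j$ cells. The set $\Sigma$ is then a product of two sets of narrower tables. We apply the construction to each, and the values of $1+cv^2$ multiply. A single column is trivial, so we may assume that $n\ge2$ and all $s_j\ge1$.

Choose $\mathbf y\in(0,\infty)^n$ to minimize

$$\prod_i e_{r_i}(\mathbf y)\Big/\prod_j y_j^{c_j}. \tag{4}$$

The logarithm of (4) is convex in $\log\mathbf y$. The ratio is invariant under a common scaling and is at least $\prod_{j<n}(y_{[j]}/y_{[j+1]})^{s_j}$, where brackets denote decreasing order. Hence a minimizer exists. Sorting $\mathbf y$ cannot increase (4), so we take $y_1\ge\dots\ge y_n$.

Let $\mu$ be the distribution with independent rows, where row $i$ is CP with sum $r_i$ and weights $\mathbf y$. Then $\mu$ is constant on $\Sigma$. If $\mathbf S$ denotes the vector of column sums, differentiating (4) shows that $E_\mu\mathbf S=\mathbf c$.

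The scheme draws column $j$ from $\mu$, conditional on the preceding columns and on $S_j=c_j$. If $r_i^{(j)}$ is the remaining sum of row $i$, this is CP sampling with

$$w_i=\frac{e_{r_i^{(j)}-1}(y_{j+1},\dots,y_n)}{e_{r_i^{(j)}}(y_{j+1},\dots,y_n)}. \tag{5}$$

Rows with remaining sum $0$ or $n-j+1$ receive their forced entries. When $\mathbf y$ is constant, (5) reduces to the weights of Chen et al. (2005).

Ratios of this form were used by Harrison and Miller (2013) for nonuniform targets. Calibration by a convex program is familiar from maximum entropy methods (Barvinok 2010; Gurvits 2015; Glasserman and Lelo de Larrea 2023). What is new here is the guarantee.

*Theorem 3.* For all feasible margins with $c_1\ge\dots\ge c_n$, this CP scheme has

$$1+cv^2\le(5\times10^4)^{\,n-1}.$$

Transposing when $m<n$, and combining Theorem 3 with Theorem 1 and Lemma 1, gives (1).

### 4.2 Justification of the Scheme

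Put $Z=\mu(\Sigma)$ and $f_j=\mu(S_j=c_j\mid\text{first }j-1\text{ columns})$. On $\Sigma$ we have $p=\mu/Z$ and $q=\mu/\prod_jf_j$. Therefore

$$1+cv^2=Z^{-2}E_\mu\Bigl[\mathbb 1_{\{\mathbf S=\mathbf c\}}\prod_jf_j\Bigr]. \tag{6}$$

Both factors can involve large powers of $m$, and the task is to make them cancel. For $j<n$, let $v_j=\operatorname{var}_\mu S_j$, and let $d_j$ be the expected number of rows under $\mu$ that have a 0 in column $j$ and a 1 in column $j+1$. The following lemmas are proved in Appendix B.

*Lemma 3.* $\displaystyle E_\mu\Bigl[\mathbb 1_{\{\mathbf S=\mathbf c\}}\prod_jf_j\Bigr]\le23^{n-1}\prod_{j<n}(1+d_j)^{-1}.$

*Lemma 4.* $\displaystyle Z\ge(3e)^{-(n-1)}\prod_{j<n}\{1+\min(v_j,s_j)\}^{-1/2}.$

*Lemma 5.* $\displaystyle\prod_{j<n}\{1+\min(v_j,s_j)\}\le32^{n-1}\prod_{j<n}(1+d_j).$

*Proof of Theorem 3.* Substitute the three lemmas in (6). The $d_j$ cancel, and $23\cdot9e^2\cdot32<5\times10^4$. ∎

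## 5. ORDERING THE COLUMNS

Chen et al. (2005) recommended decreasing column sums on empirical grounds. Theorem 3 shows that this order allows a cost bounded independently of the number of rows. For a general order no weights achieve this, even with three columns.

*Theorem 4.*

(a) There are constants $\gamma,C>0$ such that, whenever $n\ge3$ and $m\ge Cn$, there are $m\times n$ margins and a column order for which every CP scheme following that order has $\mathcal A\le(m/n)^{-\gamma n}$.

(b) For all feasible margins and every column order, some CP scheme following that order has $1+cv^2\le(10\sqrt m)^{n-1}$.

The proof is in Appendix C. Part (b) is essentially a consequence of the method of Gurvits (2015) and is included for comparison. When $m\ge n^2$ and $m/n$ is large, the worst-case value of $\log(1+cv^2)$ under optimal weights is thus $\Theta(n)$ for sorted columns and $\Theta(n\log m)$ for an arbitrary prescribed order.

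## 6. DISCUSSION

No enumeration formula or training procedure can make CP sampling efficient for all margins if it serves only to supply the weights in (2) and the order of the lines. A uniformly efficient sequential method must leave this class, for example by allowing further interactions among the cells of a line or by resampling. Our lower bounds concern independent runs and do not cover resampling.

We have determined the order of the exponent but not its constant. The constants in the lower bounds are very small, and that in Theorem 3 is large. The results are therefore consistent with the good performance reported on tables of moderate size. Finally, only Theorem 1 covers weak CP schemes. Theorems 2 and 4(a) assume (2) at every step.

## APPENDIX A: PROOF OF THEOREM 2

*The margins.* Let $K\ge2$ be a constant, to be fixed below. Let $G$ be a table with $10K$ rows of sum 1 (class I), $10K$ rows of sum 2 (class II), and column sums $(11K,10K,9K)$.

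Suppose that one column of a three-column table is filled and all remaining row sums lie in $\{0,1,2\}$. If $u$ of them equal 1 and the other two column sums differ by $\Delta$, then the number of completions is

$$\binom{u}{(u+\Delta)/2}. \tag{A.1}$$

This is positive whenever a column of $G$ has $4K$ of its 1's in class I. Hence $G$ exists and its margins force no cell.

Chain $2k$ blocks, $k\ge2$, alternately $G$ and its transpose. Change the upper right corner of the chain from 0 to 1, and use the margins of the resulting table. It is square, with $n=k(20K+3)$.

Direct an edge from column to row for each 1, and from row to column for each 0. A cell is unforced exactly when its edge lies on a directed cycle. Indeed, reversing a cycle preserves the margins, and two tables with equal margins differ by a union of cycles. Each block is therefore strongly connected. All edges between blocks point from the earlier block to the later one, except that the corner edge points from the last to the first. The whole graph is strongly connected, so no cell is forced.

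The right side of (3) now equals 1 for each $1\le b<2k$. An exceptional cell in a line of block $b$ is counted by (3) at $b-1$ or at $b$. Consequently, in every table of $\Sigma$, the margins of an interior block differ from their original values by at most two units in total.

*One step.* Consider a scheme that selects only columns; for rows, use the transposed blocks. Fix an interior copy of $G$ and the first step that selects one of its columns. No cell of this block has been filled.

Condition also on the entries of the selected column outside the block. Property (2) survives this conditioning. By Cauchy–Schwarz, the step affinity is at most the largest conditional affinity. The column now has a fixed sum $c'$ inside the block, with $|c'-c|\le2$ for its original sum $c\in\{9K,10K,11K\}$.

Let $\Omega$ be the set of fillings of all cells outside the block that agree with the conditioning and extend to a table. For $\omega\in\Omega$, let $N_\omega(\mathbf t)$ count the completions of the block when the column is $\mathbf t$. The conditional probability $P(\mathbf t)$ is proportional to $\sum_\omega N_\omega(\mathbf t)$, with normalizing constant at most $2^{60K}|\Omega|$.

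Take $\mathbf t_1$ with $3K$ 1's in class I and $c'-3K$ in class II. Choose two operations on disjoint sets of cells, each moving $K$ 1's from class II to class I. Let $\mathbf t_2$ and $\mathbf t_3$ result from one operation each, and $\mathbf t_4$ from both. Then $\mathbf t_1+\mathbf t_4=\mathbf t_2+\mathbf t_3$. In each class, at least $K$ cells are 0 in all four fillings and at least $K$ are 1 in all four.

Call $\omega$ *good* if all four fillings leave every remaining row sum of the block in $\{0,1,2\}$. Only the rows with altered sums can cause a violation, and there are at most two of them. If the fillings are relabeled by a common uniform permutation within each class, then a given $\omega$ is good with probability at least

$$\frac1{10}\cdot\frac{K-1}{10K-1}\ge\frac1{200}.$$

Fix a labeling for which at least $|\Omega|/200$ elements are good.

Let $\Delta_0\in\{K,2K\}$ be the original difference of the other two column sums. With $H$ the binary entropy in natural logarithms, put

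$$\phi(z)=zH\Bigl(\frac12+\frac{\Delta_0}{2Kz}\Bigr).$$

This function is strictly concave for $z>2$, because $\Delta_0\ne0$. In (A.1), the four fillings give $\Delta=\Delta_0+O(1)$ and $u=Kz_l+O(1)$, where

$$z_1=c/K+4,\qquad z_2=z_3=c/K+2,\qquad z_4=c/K.$$

By Stirling's formula, $N_\omega(\mathbf t_l)$ is either 0 or $\exp\{K\phi(z_l)+O(\log K)\}$, with an absolute implied constant. For good $\omega$ it is nonzero. All four fillings are therefore feasible, and

$$\frac{P_1P_4}{P_2P_3}\le e^{-\kappa K+O(\log K)},\qquad P_2,P_3\ge\frac{2^{-60K}}{200},$$

where $\kappa>0$ is absolute.

Fix $K$ so large that the ratio is at most $1/4$. Lemma 2 then bounds the step affinity by an absolute constant less than 1. There are $k-1$ interior copies of $G$, and Lemma 1(a) completes the proof. ∎

## APPENDIX B: PROOFS OF LEMMAS 3–5

Throughout, $\mathbf X$ denotes one row under $\mu$, with sum $r$. For $j<n$ put

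$$Y_j=\mathbb 1_{\{X_j=0,\,X_{j+1}=1\}},\qquad\delta_j=EY_j.$$

Thus $d_j$ is the sum of $\delta_j$ over the rows. Rows with sum $0$ or $n$ satisfy the single-row inequalities below trivially, so we assume $0<r<n$ in proving them.

### B.1 Proof of Lemma 3

*Step 1.* Let $J$ be the odd or the even indexes in $\{1,\dots,n-1\}$, and let $b_j\in[0,1]$. We show that

$$E\prod_{j\in J}(1-b_jY_j)\le\exp\Bigl(-\frac12\sum_{j\in J}b_j\delta_j\Bigr). \tag{B.1}$$

Group the cells into the pairs $\{j,j+1\}$, $j\in J$, and leftover singletons. Let $\mathbf U$ be the vector of group sums, and put $\theta_j=y_{j+1}/(y_j+y_{j+1})\le1/2$. Given $\mathbf U$, the pairs are independent and $E(Y_j\mid\mathbf U)=\theta_j\mathbb 1_{\{U_j=1\}}$. The left side of (B.1) is therefore $\Phi(1)$, where for $0\le t\le1$

$$\Phi(t)=E\prod_{j\in J:\,U_j=1}\eta_j,\qquad\eta_j=1-tb_j\theta_j\in[1/2,1].$$

Let $\Pr_t$ be the law of $\mathbf U$ reweighted by this product. It is a product measure conditioned on the total $r$. Pair $j$ has weights

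$$\bigl(1,\ \eta_j(y_j+y_{j+1}),\ y_jy_{j+1}\bigr)$$

on $\{0,1,2\}$. This sequence is log-concave, and its consecutive ratios are within a factor 2 of their values at $t=0$.

Convolution preserves log-concavity, and convolution with a log-concave sequence preserves the likelihood ratio order (Karlin 1968). Compare each group's sequence with its $t=0$ version multiplied by $2^{k}$ or $2^{-k}$, and replace one factor at a time. It follows that the convolution $(F_k)$ of all groups other than pair $j$ also has consecutive ratios within a factor 2 of their values at $t=0$. Hence

$$\frac{\Pr_t(U_j=1)}{\eta_j}=\frac{y_j+y_{j+1}}{F_r/F_{r-1}+\eta_j(y_j+y_{j+1})+y_jy_{j+1}F_{r-2}/F_{r-1}}\ge\frac12\Pr\nolimits_0(U_j=1).$$

Therefore

$$(\log\Phi)'=-\sum_{j\in J}b_j\theta_j\frac{\Pr_t(U_j=1)}{\eta_j}\le-\frac12\sum_{j\in J}b_j\delta_j,$$

which proves (B.1).

*Step 2.* For a set $I$ of rows, let $\mathbf S^I$ and $d_j^I$ be its contributions to $\mathbf S$ and $d_j$. We bound the point probabilities of $\mathbf S^I$.

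For $\psi_j\in[-\pi,\pi]$, put $b_j=\sin^2(\psi_j/2)$. Then

$$|1-\theta_j+\theta_je^{\mathrm i\psi_j}|^2=1-4\theta_j(1-\theta_j)b_j\le(1-\theta_jb_j)^2.$$

Conditioning on $\mathbf U$ shows that the characteristic function of the tail sums $(X_{j+1}+\dots+X_n)_{j<n}$, evaluated at $\boldsymbol\psi$, has modulus at most the left side of (B.1). Taking the geometric mean over the two parities bounds it by $\exp(-\sum_{j<n}b_j\delta_j/4)$.

Because $\sin^2(\psi/2)\ge\psi^2/\pi^2$,

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x\sin^2(\psi/2)}\,d\psi\le\min\Bigl(1,\sqrt{\frac{\pi}{4x}}\Bigr). \tag{B.2}$$

Independence of the rows and Fourier inversion now give

$$\max_{\mathbf x}\mu(\mathbf S^I=\mathbf x)\le\prod_{j<n}\Bigl(\frac{1+\pi}{1+d_j^I}\Bigr)^{1/2}. \tag{B.3}$$

*Step 3.* Let $\alpha_j$ and $\beta_j$ be the conditional means of $Y_j$ and $X_j$ given $X_1,\dots,X_{j-1}$. Because $y_j\ge y_{j+1}$, the pattern $01$ in cells $j,j+1$ is conditionally no more likely than $10$. Thus

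$$\alpha_j\le\min(\beta_j,1-\beta_j)\le2\beta_j(1-\beta_j).$$

Successive conditioning gives $E\prod_{j\in J}(1+b_jY_j)/(1+b_j\alpha_j)=1$. By Cauchy–Schwarz, the inequality $(1+b_jY_j)^{-1}\le1-b_jY_j/2$, and (B.1),

$$Ee^{-\frac12\sum_Jb_j\alpha_j}\le E\prod_J(1+b_j\alpha_j)^{-1/2}\le\Bigl\{E\prod_J(1+b_jY_j)^{-1}\Bigr\}^{1/2}\le e^{-\frac18\sum_Jb_j\delta_j}.$$

Applying Cauchy–Schwarz to the two parities yields

$$Ee^{-2\sum_{j<n}b_j\beta_j(1-\beta_j)}\le Ee^{-\frac14\sum_{j<n}b_j\alpha_j}\le e^{-\frac1{16}\sum_{j<n}b_j\delta_j}. \tag{B.4}$$

Given the earlier columns, $S_j$ is a sum of independent Bernoulli variables with means $\beta_{ij}$. Fourier inversion, keeping only the rows in $I$, gives

$$f_j\le f_j^I:=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Bigl\{-2\sin^2(\psi/2)\sum_{i\in I}\beta_{ij}(1-\beta_{ij})\Bigr\}d\psi.$$

Multiply over $j<n$, take the expectation inside the integrals, and use (B.4) and (B.2). The result is

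$$E_\mu\prod_{j<n}f_j^I\le\prod_{j<n}\Bigl(\frac{1+4\pi}{1+d_j^I}\Bigr)^{1/2}.$$

The $f_j^I$ depend only on the rows in $I$. Condition on these rows, apply (B.3) to $I^c$, and use $f_n\le1$. Since $(1+\pi)(1+4\pi)<7.5^2$,

$$E_\mu\Bigl[\mathbb 1_{\{\mathbf S=\mathbf c\}}\prod_jf_j\Bigr]\le7.5^{\,n-1}\prod_{j<n}\{(1+d_j^I)(1+d_j^{I^c})\}^{-1/2}. \tag{B.5}$$

*Step 4.* Choose $I$ by independent fair coins. For $u,\delta\in[0,1]$ we have $(1+u^\delta)/2\le e^{-\delta(1-u)/2}$. Hence

$$E\frac1{1+d_j^I}=\int_0^1Eu^{d_j^I}\,du\le\min(1,2/d_j)\le\frac3{1+d_j}.$$

Jensen's inequality gives $E\log\{(1+d_j)/(1+d_j^I)\}\le\log3$, and likewise for $I^c$. For some $I$, the product in (B.5) is therefore at most $3^{n-1}\prod_{j<n}(1+d_j)^{-1}$. ∎

### B.2 Proof of Lemma 4

We use the coefficient induction of Gurvits (2015), with the weighted comparison of Brändén, Leake, and Pak (2023), after inserting a Gaussian factor.

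A polynomial is *stable* if it is nonzero whenever all variables have positive imaginary part. We need the following facts.

- Products of elementary symmetric polynomials are stable. Positive rescaling of variables, extraction of a coefficient in one variable, and substitution of a real value each produce a stable polynomial or zero (Wagner 2011). A real stable polynomial in one variable has only real zeros.
- For $\lambda>0$, the polynomial $\sum_k\binom Dk e^{-\lambda k^2}x^k$ has only real, hence negative, zeros. This is due to Laguerre; see Craven and Csordas (2004).
- A linear operator $T$ on polynomials of degree at most $D$ in each $x_l$ maps stable polynomials to stable polynomials or zero if $T\prod_l(x_l+w_l)^D$ is stable in $(\mathbf x,\mathbf w)$ (Borcea and Brändén 2009, thm. 1.1).

The last two facts and rescaling show that multiplying the coefficient of $x_j^k$ by $e^{-\lambda(k-c_j)^2}$ preserves stability.

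The polynomial $E_\mu\prod_lx_l^{S_l}$ is a rescaled product of elementary symmetric polynomials, so it is stable. Put $\lambda_l=1/(1+v_l)$. For $0\le j<n$ define

$$G_j=E_\mu\Bigl[\mathbb 1_{\{S_l=c_l\text{ for }l\le j\}}\prod_{j<l<n}e^{-\lambda_l(S_l-c_l)^2}\prod_{l>j}x_l^{S_l}\Bigr],\qquad\kappa_j=\inf_{\mathbf x>0}\frac{G_j}{\prod_{l>j}x_l^{c_l}}.$$

Jensen's inequality and $E_\mu\mathbf S=\mathbf c$ give $\kappa_0\ge e^{-(n-1)}$. Because the total of $\mathbf S$ is fixed, $\kappa_{n-1}=Z$. It suffices to prove, by induction on $j$, that

$$\kappa_j\ge\frac{\kappa_{j-1}}{3\sqrt{1+\min(v_j,s_j)}}. \tag{B.6}$$

Fix positive $x_{j+1},\dots,x_n$, and write $G_{j-1}=u(x_j)=\sum_ku_kx_j^k$. Abbreviate $c=c_j$ and $s=s_j$, so that $u_c=G_j$. The degree of $u$ is at most $D=c+s$, because $S_1+\dots+S_j\le\sum_i\min(r_i,j)$.

Both $u$ and $\sum_ku_ke^{\lambda_j(k-c)^2}x^k$ have nonnegative coefficients and only real zeros. In particular, the support of $(u_k)$ is an interval. It contains $c$, because $\kappa_{j-1}>0$.

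Suppose that $h_0,\dots,h_D$ are positive and $u_k/h_k$ is log-concave. There is then an $x>0$ for which $u_kx^k/h_k$ is largest at $k=c$, so

$$\inf_{x>0}u(x)/x^c\le u_c\sum_kh_k/h_c.$$

Newton's inequalities permit two choices:

- $h_k=e^{-\lambda_j(k-c)^2}$, for which $\sum_kh_k/h_c\le1+\sqrt{\pi(1+v_j)}\le3\sqrt{1+v_j}$;
- $h_k=s^{D-k}/(D-k)!$, for which $\sum_kh_k/h_c\le e^ss!/s^s\le e\sqrt s$.

Use the better one, divide by $\prod_{l>j}x_l^{c_l}$, and take the infimum over the remaining variables. This gives (B.6). ∎

### B.3 Proof of Lemma 5

Define the following numbers, all at least 1:

$$\rho_j=\frac{y_j}{y_{j+1}},\qquad L_j=\sum_{l\le j}\frac{y_j}{y_l},\qquad R_j=\sum_{l>j}\frac{y_l}{y_{j+1}}.$$

For one row let $z_j=EX_j$. Exchanging cells $j$ and $j+1$ shows that $z_j\le\rho_jz_{j+1}$. Two cells of a CP vector are nonpositively correlated, by Newton's inequalities, so $\delta_j\ge(1-z_j)z_{j+1}$. Summing over the rows gives

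$$v_j\le\rho_jd_j. \tag{B.7}$$

Next let $h=\min(r,j)-(X_1+\dots+X_j)$. The sum of $Eh$ over the rows is $s_j$.

Suppose first that $r\le j$, so that $h=\sum_{b>j}X_b$. If $X_b=1$ for some $b>j$, then one of the first $j$ cells is 0. Exchanging such a 0 into cell $j$ when necessary, and taking a union bound over its position, gives $z_{j+1}\le L_j\delta_j$. Exchanging it into cell $j+1$ gives, for $b>j+1$,

$$z_b\le(1+L_j)\Pr(X_{j+1}=0,X_b=1)\le2L_j\frac{y_b}{y_{j+1}}z_{j+1}.$$

The resulting bound on $z_b$ also holds for $b=j+1$. Thus $Eh\le2L_j^2R_j\delta_j$.

If $r>j$, reverse and complement the row. This preserves $h$ and $\delta_j$ and interchanges the roles of $L_j$ and $R_j$. In both cases $Eh\le2(L_jR_j)^2\delta_j$, and hence

$$s_j\le2(L_jR_j)^2d_j. \tag{B.8}$$

Combining (B.7) and (B.8), we obtain

$$1+\min(v_j,s_j)\le2\{\min(\rho_j,L_j)\min(\rho_j,R_j)\}^2(1+d_j). \tag{B.9}$$

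A single factor in braces may be large, but their product is controlled by telescoping. The identities $L_{j+1}=1+L_j/\rho_j$ and $R_{j-1}=1+R_j/\rho_j$ give

$$\min(\rho_j,L_j)\le\frac{2L_j}{L_{j+1}},\qquad\min(\rho_j,R_j)\le\frac{2R_j}{R_{j-1}}.$$

Because $L_1=R_{n-1}=1$, each of these minima has product at most $2^{n-1}$ over $j<n$. Multiplying (B.9) over $j$ proves the lemma. ∎

## APPENDIX C: PROOF OF THEOREM 4

*Part (a).* Let $K$ be large and $M=K^3$. Take $M$ rows of sum 1 (class I), $M$ rows of sum 2 (class II), and column sums $(2M-K^2,M,K^2)$. We show that if the middle column is drawn first, every $Q$ satisfying (2) has affinity $O(K^{-1/8})$.

Let *slice* $x$ consist of the middle columns with $x$ 1's in class I, and hence $x$ 0's in class II. It has $n_x=\binom Mx^2$ elements. They are feasible exactly when $0\le x\le K^2$. The law $P$ is uniform on each slice, and by (A.1) the mass of slice $x$ is

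$$P_x\propto n_x\binom{2M-2x}{K^2-x}.$$

With $\ell=K^2-x$, we have, uniformly for $1\le x\le K^2$,

$$\frac{P_{x-1}}{P_x}=\frac{2K}{\ell+1}\Bigl(1-\frac{\ell}{K^2}\Bigr)^2\{1+O(1/K)\}.$$

This ratio is at most $1-K^{-1/4}/5$ when $\ell\ge2K+K^{3/4}/2$. It is at least $1+K^{-1/4}/5$ when $\ell\le2K-K^{3/4}/2$. Summing geometric series shows that the slices outside the window $|\ell-2K|\le K^{3/4}$ have total probability $O(1/K)$.

Fix $x$ in the window. Let $Q_x$ be the $Q$-mass of slice $x$, and let $g_x$ be the average of $\sqrt Q$ over it. Draw $\mathbf t,\mathbf t'$ independently and uniformly from the slice. Let $\mathcal E$ be the event that each class contains at least $K$ cells with $(t_i,t_i')=(0,1)$, and hence as many with $(1,0)$. Two random $x$-subsets of $M$ elements have mean overlap $x^2/M\le K$. By Markov's inequality,

$$\Pr(\mathcal E^c\mid\mathbf t)\le\frac{2K}{x-K}=O(1/K).$$

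Let $1\le D\le K$. On $\mathcal E$, choose at random $D$ cells of type $(0,1)$ in class I and $D$ cells of type $(1,0)$ in class II, and exchange the entries of $\mathbf t$ and $\mathbf t'$ there. This produces $\mathbf t^+$ and $\mathbf t^-$ in slices $x+D$ and $x-D$, both of which are feasible. By symmetry, each is uniform on its slice given $\mathcal E$. By (2),

$$Q(\mathbf t)Q(\mathbf t')=Q(\mathbf t^+)Q(\mathbf t^-).$$

Now $g_x^2=E\sqrt{Q(\mathbf t)Q(\mathbf t')}$. Using Cauchy–Schwarz on $\mathcal E$ and the arithmetic–geometric mean inequality on $\mathcal E^c$ gives

$$g_x^2\le\Bigl(\frac{Q_{x+D}Q_{x-D}}{n_{x+D}n_{x-D}}\Bigr)^{1/2}+O(1/K)\frac{Q_x}{n_x}.$$

The second differences of $\log n_x$ are $O(K^{-2})$ in this range, so $n_x^2=O(n_{x+D}n_{x-D})$. Hence

$$n_xg_x^2=O(Q_{x+D}+Q_{x-D}+1/K).$$

Averaging over $D=1,\dots,K$ yields $n_xg_x^2=O(1/K)$.

Slice $x$ contributes $\sqrt{P_xn_x}\,g_x$ to the affinity. The window contains $O(K^{3/4})$ slices, so by Cauchy–Schwarz its contribution is $O(K^{3/8-1/2})$. The other slices contribute $O(K^{-1/2})$. Thus $a=O(K^{-1/8})$, which is at most $K^{-1/16}$ for large $K$.

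Take $K=\lfloor(m/n)^{1/3}\rfloor$, chain $\lfloor n/3\rfloor$ such tables, and add zero lines. Order the columns so that the middle column of each block precedes the other two. The blocks are independent under $p$, so Lemma 1(a) gives $\mathcal A\le K^{-\lfloor n/3\rfloor/16}$, as required.

*Part (b).* Split the margins and construct $\mu$ as in Section 4.1. Draw the columns in the prescribed order, each from $\mu$ conditional on the past and on its own sum. For each piece, (6) still holds with the corresponding $f_j\le1$, and so $1+cv^2\le1/Z$. The value of $Z$ does not depend on the order. Apply Lemma 4 with $v_j\le m/4$, note that $3e\sqrt{1+m/4}\le10\sqrt m$, and multiply over the pieces. ∎
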